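# Size Bounds for Similarity Graphs that Reproduce Large-Margin Classification by Geodesic Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Geodesic classification separates two classes of vertices of a similarity graph by their shortest-path convex hulls. It was proposed as a substitute for separation by a hyperplane, and we ask how large the graph must be for the substitution to be correct. Given $n$ unit vectors, call a graph containing them *$\gamma$-faithful* if it separates every partial two-coloring with Euclidean margin $\gamma$, and none whose Euclidean hulls meet. An unweighted $\gamma$-faithful graph with $n^{O(1/\gamma^2)}$ vertices always exists. For fixed $\varepsilon>0$, large $n$ and $n^{-1/4+\varepsilon}\le\gamma\le c(\varepsilon)$, we prove that $n^{\Omega(1/\gamma^2)}$ vertices are necessary, even with arbitrary edge lengths and auxiliary vertices. This lower bound holds for almost all sets of normalized sign vectors in a dimension of order $\gamma^{-2}\log n$. On these sets, any graph below the bound either needs polynomially many outliers for a typical sample with margin $\gamma$, or fits random labels with no outlier. For large $d$, we also obtain $d^3$ colored points in $\mathbb R^d$ whose classification polytope can only be reproduced by a graph with $2^{\Omega(d)}$ vertices. The main tool is a sunflower-type theorem for samples cut out by a random hyperplane.

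**Keywords:** classification. geodesic convexity. margin. monotone circuits.

## 1 Introduction

A binary classifier needs a criterion for deciding which labelings of the data are plausible. In Euclidean classification, the criterion is that the convex hulls of the two classes be disjoint, once some outliers have been discarded. The most favorable samples are those whose hulls are far apart. Half the distance between the hulls is called the *margin*, and it is the quantity that support vector machines maximize [10].

Araújo, Campêlo, Corrêa and Labbé [2] study a discrete counterpart. The objects are vertices of a similarity graph, and convex hulls are generated by shortest paths. They give two integer formulations for minimizing the number of outliers and derive facets that parallel those of the Euclidean problem [9]. They also apply the method to graphs built from Euclidean data, and report accuracies comparable to those of support vector machines. At the same time, they show on a small distance-threshold graph that the two notions of separability can disagree. Other algorithmic aspects of separation by convex vertex sets are treated in [13, 19, 21].

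A disagreement on one graph might be blamed on that graph. One could choose other edges, assign lengths to them as suggested in [2], or add unclassified vertices. This raises a basic question about the model: given a set of points, does *some* graph of moderate size reproduce Euclidean classification on it, at least for samples with a good margin?

We answer this question up to a constant factor in the exponent. For every set of $n$ unit vectors, an unweighted graph with at most $16n^{\gamma^{-2}+5}$ vertices separates all samples with margin $\gamma$ and no sample with overlapping hulls (Theorem 3). Now fix $\varepsilon>0$, let $n$ be large, and let $n^{-1/4+\varepsilon}\le\gamma\le c$, where $c=c(\varepsilon)>0$. For almost all sets of $n$ normalized sign vectors in a dimension $d=\Theta(\gamma^{-2}\log n)$, every graph with at most $n^{c/\gamma^2}$ vertices has the following defects (Theorem 13).

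1. If it separates all samples with margin $\gamma$, then it separates every coloring of some set of at least $\gamma^2n^{1-\varepsilon}/3$ points. Hyperplanes can do this for at most $d+1$ points.
2. If it separates no sample with overlapping hulls, then it needs more than $\gamma^2n^{1-2\varepsilon}$ outliers for a typical sample with margin $\gamma$.
3. In every case, there is a sample on which one of the geodesic and Euclidean optima is zero and the other exceeds $n^{1/2-\varepsilon}$.

Hence the worst-case size is $n^{\Theta(1/\gamma^2)}$ in this range (Theorem 14). We also show that reproducing the Euclidean classification polytope can require exponentially many vertices in the dimension, even if the graph is built with knowledge of the colors (Corollary 15).

The lower bounds rest on the observation that a geodesic hull is computed by a monotone circuit. A similar observation was used for constraint propagation in [4]. We then apply Razborov's approximation method [1, 16], in the version with robust sunflowers developed in [8, 17], and we follow its presentation in [7].

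The closest earlier results come from circuit complexity. Monotone linear programs are superpolynomially stronger than monotone circuits [14]. Bipartite perfect matching is a convex hull membership problem, so the bound of [7], combined with Proposition 8 below, gives $2^{d^{1/3-o(1)}}$ for exact separability in dimension $d$. Sunflower lemmas based on limited independence give strong bounds for linear-algebraic tests [6, 20], including $2^{\Omega(\sqrt N)}$ for a span test over $\mathbb F_2$ with $N$ inputs [20]. These results involve no margin, and we know of no earlier lower bound of the form $n^{h(\gamma)}$ with $h(\gamma)\to\infty$ as $\gamma\to0$.

A margin forces the labels to be correlated, so we cannot rely on independence. Our new ingredient, Theorem 7, combines the flower lemma of Håstad, Jukna and Pudlák [11] with Gaussian concentration instead.

Section 2 states the problem, and Section 3 gives the construction. Section 4 studies samples cut out by a random hyperplane. The lower bounds are proved in Section 5, and Section 6 discusses their scope.

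## 2 The Representation Problem

### 2.1 Linear Separability

Throughout, $X$ is a set of $n\ge2$ unit vectors in $\mathbb R^d$, $0<\gamma\le1$, and logarithms are natural. A *sample* is a pair $A=(A_B,A_R)$ of disjoint subsets of $X$, its blue and red points. We also regard $A$ as a subset of $\Omega=X\times\{B,R\}$, which gives a meaning to size, inclusion and deletion.

A sample is *Euclidean separable* if $\operatorname{conv}(A_B)\cap\operatorname{conv}(A_R)=\emptyset$. It *has margin $\gamma$* if these two hulls are at distance at least $2\gamma$, or if one of them is empty.

A *similarity graph over $X$* is a finite connected graph $G=(V,E)$ with positive edge lengths and $X\subseteq V$, together with a set $V_N$ such that $V\setminus X\subseteq V_N\subseteq V$. Let $D[u,v]$ be the set of vertices on shortest paths between $u$ and $v$. A vertex set is *convex* if it contains $D[u,v]$ whenever it contains $u$ and $v$. The smallest convex set containing $Y$ is denoted by $H[Y]$.

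**Definition 1** (after [2]). A sample $A$ is *separable in $G$* if

- (C1) $H[A_B]\cap A_R=\emptyset$,
- (C2) $H[A_R]\cap A_B=\emptyset$, and
- (C3) $H[A_B]\cap H[A_R]\cap V_N=\emptyset$.

The choice $V_N=V\setminus X$ is that of [2], where the points of $X$ left out of $A$ are outliers. With $V_N=V$, those points are treated as unclassified, and the conditions say that the two hulls are disjoint. Our results hold for every choice of $V_N$.

Both kinds of separability are preserved when points are deleted from a sample. Let $\operatorname{out}_G(A)$ be the least number of deletions that make $A$ separable in $G$, and let $\operatorname{out}_E(A)$ be its Euclidean counterpart. For $V_N=V\setminus X$, the value $\operatorname{out}_G(A)$ is the optimum of the 2-GC problem of [2] for any coloring of $X$ extending $A$, with unit cost on the points of $A$ and zero cost elsewhere.

### 2.2 Problem Statement

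We call $G$ *$\gamma$-complete* if every sample with margin $\gamma$ is separable in $G$. We call it *sound* if every sample separable in $G$ is Euclidean separable. A graph with both properties is *$\gamma$-faithful*. Nothing is required for Euclidean separable samples with a smaller margin.

**Problem.** Determine the least number $F(n,\gamma)$ such that every set of $n$ unit vectors, in any dimension, has a $\gamma$-faithful similarity graph with at most $F(n,\gamma)$ vertices.

The graph may depend on $X$ in any way, and the time needed to construct it is not restricted.

## 3 A Construction of Faithful Graphs

We first show that a prescribed list of conflicts can be realized by an unweighted graph.

**Proposition 2.** *Let $\mathcal T$ be a family of unordered pairs $\{S,T\}$ of disjoint subsets of $X$ with $|S|,|T|\ge2$. There is an unweighted similarity graph over $X$, with at most $2n+14n|\mathcal T|$ vertices, in which a sample $A$ is inseparable if and only if $S\subseteq A_B$ and $T\subseteq A_R$ for some $\{S,T\}\in\mathcal T$.*

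*Proof.* A *gadget* has two inputs and one output, called its *terminals*, and six private internal vertices arranged in three layers of two. Both inputs are joined to both vertices of the first layer. Consecutive layers are completely joined, and the third layer is joined to the output.

For each $\{S,T\}\in\mathcal T$, create a vertex $c_{S,T}$. Write $S=\{x_1,\dots,x_j\}$. Put $o_1=x_1$ and $o_j=c_{S,T}$, and create new vertices $o_2,\dots,o_{j-1}$. For $1\le i<j$, add a gadget with inputs $o_i,x_{i+1}$ and output $o_{i+1}$. Do the same for $T$, ending at the same vertex $c_{S,T}$.

Together with $X$, this gives a graph $G_0$ with at most $n+7n|\mathcal T|$ vertices. To obtain $G$, add a neighbor $v^*$ for each vertex $v$ of $G_0$, and make all the starred vertices a clique. The diameter of $G$ is at most 3.

Fix $Y\subseteq X$ and declare its points *active*. Whenever both inputs of a gadget are active, declare its internal vertices and its output active. Let $W$ be the resulting set, and let $W^*=\{v^*:v\in W\}$. We claim that
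$$W\subseteq H[Y]\subseteq W\cup W^*. \tag{1}$$
The two inputs of a gadget are nonadjacent, and so are the two vertices of each layer. A convex set containing a nonadjacent pair contains its common neighbors. This proves the first inclusion.

For the second, we show that $W\cup W^*$ is convex. Suppose that $G_0$ has a path of length 2 or 3 with active ends and inactive interior. All neighbors in $G_0$ of an active internal vertex are active, so both ends are terminals. Terminals are pairwise nonadjacent, so the interior consists of internal vertices of a single gadget. Passing through that gadget from an input to the output takes at least four edges. Hence the ends are its two inputs, and the interior is active, a contradiction.

It follows that a shortest path between $u,v\in W$ that stays in $G_0$ also stays in $W$. If it leaves $G_0$, it must be $u,u^*,v^*,v$. For distinct $u,v\in W$, the vertices $u$ and $v^*$ are at distance 2, and their common neighbors belong to $\{u^*,v\}$. All remaining pairs in $W\cup W^*$ are adjacent. This proves (1).

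In particular $H[Y]\cap X=Y$, so (C1) and (C2) always hold. The vertex $c_{S,T}$ is active exactly when $S\subseteq Y$ or $T\subseteq Y$. Any other vertex of $G_0$ is active exactly when $Y$ contains a certain nonempty set, so it cannot be active for both $A_B$ and $A_R$. By (1), the two hulls meet if and only if they share some $c_{S,T}$. This vertex lies in $V_N$, and it is shared exactly when one of $S,T$ is contained in $A_B$ and the other in $A_R$. □

The next proof uses Maurey's sampling argument [15].

**Theorem 3.** *Every set $X$ of $n$ unit vectors in $\mathbb R^d$ has*

1. *an unweighted $\gamma$-faithful similarity graph with at most $16n^{\gamma^{-2}+5}$ vertices, and*
2. *an unweighted similarity graph with at most $16n^{2d+3}$ vertices whose separable samples are exactly the Euclidean separable ones.*

*Proof.* No unit vector lies in the convex hull of other unit vectors. Thus, a sample that is not Euclidean separable has at least two points of each color.

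Let $r=\lfloor1/(2\gamma^2)\rfloor+2$. Apply Proposition 2 to all disjoint pairs with $2\le|S|,|T|\le r$ whose Euclidean hulls are at distance less than $2\gamma$. There are at most $n^{2r}$ such pairs, so the graph has at most $16n^{2r+1}\le16n^{\gamma^{-2}+5}$ vertices. It is $\gamma$-complete by construction.

Suppose that $z\in\operatorname{conv}(A_B)\cap\operatorname{conv}(A_R)$. On each class, choose a probability distribution with mean $z$, and draw $r$ points from each independently. The expected squared distance between the two averages is at most $2/r<4\gamma^2$. So there are $S\subseteq A_B$ and $T\subseteq A_R$, each of size at most $r$, whose hulls are at distance less than $2\gamma$. We may enlarge them to have at least two points each. Hence $A$ is inseparable in the graph, which proves soundness.

For the second statement, take $r=d+1$ and the pairs whose hulls intersect, and apply Carathéodory's theorem. □

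## 4 Samples Cut Out by a Random Hyperplane

### 4.1 Regular Point Sets

For $x\in X$, put $u(x,R)=x$ and $u(x,B)=-x$. For $y\in\mathbb R^d$ and $b>0$, define the sample
$$C_b(y)=\{\omega\in\Omega:\langle u(\omega),y\rangle\ge b\}.$$
If $w$ is a unit vector, then $C_\gamma(w)$ has margin $\gamma$. It colors the points at distance at least $\gamma$ from the hyperplane $w^\perp$ according to their side.

**Definition 4.** For a positive integer $s$, the set $X$ is *$s$-regular* if
$$\tfrac12\|\lambda\|^2\le\Big\|\sum_{x\in X}\lambda_xx\Big\|^2\le2\|\lambda\|^2$$
for every $\lambda\in\mathbb R^X$ with at most $s$ nonzero entries.

This is a form of the restricted isometry property. From now on, $g$ denotes a standard Gaussian vector in $\mathbb R^d$. We use two known facts.

**(R)** [3, Theorem 5.2] There is an absolute constant $C_0\ge1$ such that, if $s<n$ and $d\ge C_0s\log n$, then $n$ independent uniform points of $\{\pm d^{-1/2}\}^d$ satisfy Definition 4 with probability at least $1-2e^{-d/C_0}$. For $s\ge2$, the points are then distinct.

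**(G)** [12] For every Borel set $\mathcal E\subseteq\mathbb R^d$ and every $\rho>0$,
$$\Pr(g\in\mathcal E)\cdot\Pr(\operatorname{dist}(g,\mathcal E)\ge\rho)\le e^{-\rho^2/4}.$$

Until the end of Subsection 5.2, we assume that $X$ is $s$-regular. We fix a real number $a\ge1$ and an integer $k\ge0$, and set
$$p=\tfrac14e^{-9a^2},\qquad K=\frac{2(s+k)}p,\qquad\rho=a\sqrt{s/2}.$$

**Proposition 5.**

1. *If $T$ is a sample of size $\ell$, where $1\le\ell\le s$, then $\Pr(T\subseteq C_{2a}(g))\ge p^\ell$.*
2. *If $\|y-y'\|<\rho$, then $|C_{2a}(y')\setminus C_a(y)|<s$.*

*Proof.* For a sample $T$ of size $\ell\le s$, the Gram matrix of the vectors $u(\omega)$, $\omega\in T$, has its eigenvalues in $[1/2,2]$. It is also the covariance matrix of $(\langle u(\omega),g\rangle)_{\omega\in T}$. The density of this vector at $\xi\in\mathbb R^\ell$ is therefore at least $(4\pi)^{-\ell/2}e^{-\|\xi\|^2}$. This is at least $p^\ell$ on the unit cube $[2a,2a+1]^\ell$, which proves the first statement.

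If the second fails, take $T\subseteq C_{2a}(y')\setminus C_a(y)$ with $|T|=s$. The upper bound on the eigenvalues gives
$$sa^2<\sum_{\omega\in T}\langle u(\omega),y'-y\rangle^2\le2\|y'-y\|^2<sa^2,$$
a contradiction. □

### 4.2 Cores of Large Families

Let $\mathcal F$ be a family of $\ell$-element sets, and let $h$ be a positive integer. A set $I$ with $|I|<\ell$ is an *$h$-core* of $\mathcal F$ if, for every set $Z$ with $|Z|\le h$, some $T\in\mathcal F$ satisfies $I\subseteq T$ and $(T\setminus I)\cap Z=\emptyset$. The next statement is the flower lemma of [11], whose short proof we recall.

**Proposition 6.** *If $|\mathcal F|>h^\ell$, then $\mathcal F$ has an $h$-core.*

*Proof.* Choose a largest set $I$ that is contained in more than $h^{\ell-|I|}$ members of $\mathcal F$. The empty set qualifies, and no set of size at least $\ell$ does. Suppose that a set $Z$ with $|Z|\le h$ meets $T\setminus I$ for every member $T\supseteq I$. Then some element of $Z\setminus I$ belongs to more than $h^{\ell-|I|-1}$ of these members, contrary to the choice of $I$. □

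We apply this lemma to the members of a family that lie inside $C_{2a}(g)$. It is enough that one core occurs with a tiny probability, because concentration then makes that core useful for almost every $g$.

**Theorem 7.** *Let $1\le\ell\le s$, and let $\mathcal F$ be a family of more than $K^\ell$ samples of size $\ell$. There is a proper subset $I$ of a member of $\mathcal F$ such that the following holds with probability at least $1-(2n/p)^\ell e^{-sa^2/8}$: for every $Z\subseteq\Omega$ with $|Z|\le k$, some $T\in\mathcal F$ satisfies*
$$I\subseteq T\qquad\text{and}\qquad T\setminus I\subseteq C_a(g)\setminus Z.$$

*Proof.* Put $h=s+k$ and $\mathcal F[y]=\{T\in\mathcal F:T\subseteq C_{2a}(y)\}$. The ratio $|\mathcal F[g]|/|\mathcal F|$ lies in $[0,1]$, and its mean is at least $p^\ell$ by Proposition 5. Hence it is at least $p^\ell/2$ with probability at least $p^\ell/2$. In that event,
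$$|\mathcal F[g]|>\tfrac12(pK)^\ell=\tfrac12(2h)^\ell\ge h^\ell,$$
so $\mathcal F[g]$ has an $h$-core by Proposition 6.

The number of subsets of $\Omega$ with fewer than $\ell$ elements is at most $\sum_{j<\ell}(2n)^j\le(2n)^\ell/2$. Thus, for some fixed $I$, the Borel set
$$\mathcal E=\{y:I\text{ is an }h\text{-core of }\mathcal F[y]\}$$
has Gaussian measure at least $(p/(2n))^\ell$. In particular, $I$ is a proper subset of a member of $\mathcal F$. By (G),
$$\Pr(\operatorname{dist}(g,\mathcal E)\ge\rho)\le(2n/p)^\ell e^{-sa^2/8}.$$

Suppose now that $\|g-y'\|<\rho$ for some $y'\in\mathcal E$, and let $|Z|\le k$. By Proposition 5, the set
$$Z'=Z\cup\big(C_{2a}(y')\setminus C_a(g)\big)$$
has at most $h$ elements. Since $I$ is an $h$-core of $\mathcal F[y']$, some $T\in\mathcal F[y']$ contains $I$ and has $T\setminus I$ disjoint from $Z'$. Then $T\setminus I\subseteq C_{2a}(y')\setminus Z'\subseteq C_a(g)\setminus Z$. □

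## 5 Lower Bounds

### 5.1 Hulls as Monotone Circuits

A *monotone circuit* is an acyclic circuit of binary AND and OR gates. Its inputs are the constants 0 and 1 and the bits $[\omega\in A]$, $\omega\in\Omega$. We evaluate circuits only on samples $A$. The following construction unrolls the convexity constraints of the compact formulation in [2].

**Proposition 8.** *For every similarity graph $G$ over $X$, a monotone circuit with at most $10|V|^4$ gates outputs 1 exactly on the samples that are inseparable in $G$.*

*Proof.* For a color $\kappa$, let $z^0_{\kappa,v}=[(v,\kappa)\in A]$ if $v\in X$, and let $z^0_{\kappa,v}=0$ otherwise. For $0\le t<|V|$, put
$$z^{t+1}_{\kappa,v}=\bigvee_{(i,j):\,v\in D[i,j]}\big(z^t_{\kappa,i}\wedge z^t_{\kappa,j}\big).$$
The pair $(v,v)$ occurs in this disjunction, so the sets described by these bits increase with $t$. They stabilize within $|V|$ steps at $H[A_\kappa]$. This part uses at most $4|V|^4$ gates. Another $6|V|$ gates suffice to test whether one of (C1)–(C3) fails. □

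### 5.2 Approximation by Thin Families

A family $\mathcal F$ of samples *accepts* $A$ if one of its members is contained in $A$. It is *thin* if it has at most $K^\ell$ members of size $\ell$, for every $\ell\ge1$. A *trimming* is a sample $C_a(g)\setminus Z$ with $|Z|\le k$, where $Z$ may depend on $g$.

Fix an integer $m$ with $2\le2m\le s$, and put
$$\delta=(6n^2/p)^{2m}e^{-sa^2/8}.$$

**Proposition 9.** *Let $\mathcal F$ be a family of samples of size at most $2m$. There is a thin family $\mathcal F'$ of samples of size at most $2m$ such that*

1. *$\mathcal F'$ accepts every sample accepted by $\mathcal F$, and*
2. *with probability at least $1-\delta$, every trimming accepted by $\mathcal F'$ is accepted by $\mathcal F$.*

*Proof.* First keep only the inclusion-minimal members of $\mathcal F$. While the current family has more than $K^\ell$ members of some size $\ell\ge1$, apply Theorem 7 to those members. Add the resulting set $I$ and delete its proper supersets.

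Before such a step, $I$ contains no member, because it is a proper subset of a minimal member. So all members remain minimal, and $I$ was not accepted before the step. Every sample accepted at some stage remains accepted afterwards. Hence no set $I$ is used twice, and there are at most $(2n+1)^{2m}\le(3n)^{2m}$ steps. The final family is thin and satisfies the first statement.

If a trimming $A$ becomes accepted at some step, then $I\subseteq A$. Unless the exceptional event of Theorem 7 occurs, a member $T$ of the previous family has $T\setminus I\subseteq A$. Then $T\subseteq A$, so $A$ was already accepted. The exceptional events of all steps have total probability at most $(3n)^{2m}(2n/p)^{2m}e^{-sa^2/8}=\delta$. □

For $0<q\le1/2$, the *noise sample* $Q_q$ colors each point of $X$ independently. A point is blue with probability $q$, red with probability $q$, and left out otherwise. Thus $\Pr(T\subseteq Q_q)=q^{|T|}$ for every sample $T$.

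**Theorem 10.** *Let $f$ be computed by a monotone circuit with at most $L$ gates, and suppose that $\theta=Kq\le1/2$. Then at least one of the following holds:*

- *(a) $\Pr(f(A)=0\text{ for some trimming }A)\le L\delta$;*
- *(b) $\Pr(f(Q_q)=1)\le2\theta+L\theta^m$.*

*Proof.* We assign to every node a thin family of samples of size at most $m$. The input $[\omega\in A]$ receives $\{\{\omega\}\}$. The constants 0 and 1 receive the empty family and $\{\emptyset\}$, respectively.

Consider a gate whose inputs have received $\mathcal F_1$ and $\mathcal F_2$. For an OR gate, let $\mathcal F=\mathcal F_1\cup\mathcal F_2$. For an AND gate, let $\mathcal F$ consist of those unions $T_1\cup T_2$, with $T_i\in\mathcal F_i$, that are samples. On samples, acceptance by $\mathcal F$ is exactly the OR, or the AND, of acceptance by $\mathcal F_1$ and $\mathcal F_2$. Apply Proposition 9 to obtain $\mathcal F'$, and assign to the gate the members of $\mathcal F'$ of size at most $m$.

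The probability that $Q_q$ contains a member of $\mathcal F'$ of size greater than $m$ is at most $\sum_{\ell>m}\theta^\ell\le\theta^m$. Since the gates are monotone, a union bound and induction along the circuit give two conclusions.

- With probability at least $1-L\theta^m$, every node with value 1 on $Q_q$ has a family that accepts $Q_q$.
- With probability at least $1-L\delta$, every node has value 1 on all trimmings accepted by its family.

Let $\mathcal F_0$ be the family at the output. If $\emptyset\in\mathcal F_0$, then $\mathcal F_0$ accepts everything, and the second conclusion gives (a). Otherwise, since $\mathcal F_0$ is thin, it accepts $Q_q$ with probability at most $\sum_{\ell\ge1}\theta^\ell\le2\theta$. The first conclusion then gives (b). □

### 5.3 A Dichotomy for Small Graphs

Let $w$ be uniformly distributed on the unit sphere of $\mathbb R^d$. Write $A_w=C_\gamma(w)$, and recall that this sample has margin $\gamma$.

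**Theorem 11.** *For every $\varepsilon\in(0,1/4)$ there are $c\in(0,1)$ and $n_0$ with the following property. Let*
$$n\ge n_0,\qquad n^{-1/4+\varepsilon}\le\gamma\le c,\qquad d=\Big\lfloor\frac{\varepsilon\log n}{80\gamma^2}\Big\rfloor,$$
*and let $X$ consist of $n$ independent uniform points of $\{\pm d^{-1/2}\}^d$. With probability at least $1-1/n$, these points are distinct and the statement below is true.*

*Let $G$ be any similarity graph over $X$ with at most $n^{c/\gamma^2}$ vertices. Let $k\ge0$ be an integer, and put $q=n^{-\varepsilon}/(k+\gamma^{-2})$. Then at least one of the following holds:*

- *(a) $\Pr(\operatorname{out}_G(A_w)\le k)\le n^{-c/\gamma^2}$;*
- *(b) $\Pr(Q_q\text{ is separable in }G)\ge1-3n^{-\varepsilon/2}$.*

*For every fixed sample $\chi$, the same alternative holds with $A_w\cap\chi$ and $Q_q\cap\chi$ in place of $A_w$ and $Q_q$.*

*Proof.* Put
$$\alpha=\frac\varepsilon{20},\qquad a=\sqrt{\alpha\log n},\qquad s=\Big\lfloor\frac d{C_0\log n}\Big\rfloor,\qquad m=\Big\lfloor\frac{\alpha s}{96}\Big\rfloor.$$
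Then $d=\lfloor a^2/(4\gamma^2)\rfloor$ and $2m\le s\le\gamma^{-2}<n$. There is $c'=c'(\varepsilon)>0$ such that $m\ge\max\{2,c'\gamma^{-2}\}$ whenever $\gamma$ is small enough in terms of $\varepsilon$. Choose $c\le\varepsilon c'/32$ so that $\gamma\le c$ guarantees this. We take $n_0$ large in terms of $\varepsilon$, so that in particular $a\ge1$.

By (R), the set $X$ is $s$-regular with probability at least $1-2n^{-s}\ge1-1/n$. Fix such an $X$. Since $1/p=4n^{9\alpha}$, the parameters of Theorem 10 satisfy
$$\theta=Kq\le8n^{9\alpha-\varepsilon}\le n^{-\varepsilon/2}\le\tfrac12$$
and
$$\delta=(24n^{2+9\alpha})^{2m}\,n^{-\alpha s/8}\le n^{6m}\,n^{-12m}=n^{-6m}.$$
The number $L$ of gates in the circuit of Proposition 8 satisfies
$$L\le10n^{4c/\gamma^2}\le10n^{\varepsilon m/8}\le n^{\varepsilon m/4}.$$

If alternative (b) of Theorem 10 holds, then $Q_q$ is inseparable in $G$ with probability at most $2n^{-\varepsilon/2}+n^{-\varepsilon m/4}\le3n^{-\varepsilon/2}$. This is (b).

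Otherwise, the probability that some trimming is separable in $G$ is at most $L\delta\le n^{-5m}$. Write $g=\|g\|w$. The direction $w$ is uniform and independent of $\|g\|$, and Markov's inequality gives $\Pr(\|g\|\le2\sqrt d)\ge3/4$. In that event $a/\|g\|\ge\gamma$, so $C_a(g)\subseteq A_w$. If also $\operatorname{out}_G(A_w)\le k$, deleting the same points from $C_a(g)$ leaves a separable trimming. Therefore
$$\Pr(\operatorname{out}_G(A_w)\le k)\le\tfrac43n^{-5m}\le n^{-c/\gamma^2},$$
which is (a).

For the last assertion, replace the circuit inputs outside $\chi$ by 0. The new circuit tests whether $A\cap\chi$ is inseparable in $G$, and the same argument applies. □

### 5.4 Outliers, Faithful Graphs and Polytopes

Alternative (b) is a failure of the graph because noise is far from being Euclidean separable. We use the Sauer–Shelah lemma [18]: a family of two-colorings of an $N$-element set that shatters no set of size $t+1$ has at most $\sum_{j\le t}\binom Nj$ members. Here a set is *shattered* if the family induces all of its colorings.

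**Proposition 12.** *Suppose that $qn\ge16(d+1)\log(n+1)$. With probability at least $1-2e^{-qn/16}$, we have $|Q_q|\ge qn$ and $\operatorname{out}_E(Q_q)>qn/4$.*

*Proof.* By Chernoff's bound, $\Pr(|Q_q|<qn)\le e^{-qn/4}$. Condition on the set $Y$ of colored points, with $|Y|\ge qn$. Its colors are independent and uniform. Halfspaces shatter no $d+2$ points, so they induce at most $(n+1)^{d+1}$ colorings of $Y$.

If $\operatorname{out}_E(Q_q)\le|Y|/4$, one of these colorings differs from $Q_q$ on at most $|Y|/4$ points. By Hoeffding's inequality and a union bound, this has probability at most $(n+1)^{d+1}e^{-|Y|/8}\le e^{-qn/16}$. □

**Theorem 13.** *Let $\varepsilon,c,n,\gamma,d$ be as in Theorem 11, with $n_0$ sufficiently large, and let $X$ satisfy its conclusion. Every similarity graph $G$ over $X$ with at most $n^{c/\gamma^2}$ vertices has the following properties.*

1. *If $G$ is $\gamma$-complete, then some sample $A$ has $\operatorname{out}_G(A)=0$ and $\operatorname{out}_E(A)>\gamma^2n^{1-\varepsilon}/4$. Moreover, some set of at least $\gamma^2n^{1-\varepsilon}/3$ points has all its colorings separable in $G$.*
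2. *If $G$ is sound, then $\operatorname{out}_G(A_w)>\gamma^2n^{1-2\varepsilon}$ with probability at least $1-n^{-c/\gamma^2}$.*
3. *Either $\operatorname{out}_G(A_w)>n^{1/2-\varepsilon}$ with probability at least $1-n^{-c/\gamma^2}$, or there is a $q$ such that $\operatorname{out}_G(Q_q)=0$ and $\operatorname{out}_E(Q_q)>n^{1/2-\varepsilon}$ with probability at least $1-4n^{-\varepsilon/2}$.*

*Proof.* We apply Theorem 11 with the values of $k$ below. The bounds on $qn$ follow from $\gamma^{-4}\le n^{1-4\varepsilon}$.

| Statement | $k$ | Lower bound on $qn$ |
|---|---|---|
| 1 | $0$ | $\gamma^2n^{1-\varepsilon}$ |
| 2 | $\lfloor\gamma^2n^{1-2\varepsilon}\rfloor$ | $n^\varepsilon\gamma^{-2}/2$ |
| 3 | $\lfloor n^{1/2-\varepsilon}\rfloor$ | $n^{1/2}/2$ |

In all three cases, $qn\ge n^\varepsilon\gamma^{-2}/2$, while $d\le\gamma^{-2}\log n$. For large $n$, Proposition 12 therefore applies, with failure probability at most $n^{-\varepsilon/2}$.

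If $G$ is $\gamma$-complete, then $\operatorname{out}_G(A_w)=0$ for all $w$, so alternative (b) holds. With probability at least $1-4n^{-\varepsilon/2}\ge1/2$, the noise sample is separable in $G$ and satisfies the conclusions of Proposition 12. This gives the first assertion of statement 1.

It also gives a set $Y$ with $|Y|\ge qn$ such that at least half of the colorings of $Y$ are separable in $G$. By the Sauer–Shelah lemma, these colorings shatter a set of size at least $(|Y|-1)/2\ge qn/3$. Separability is preserved by deletion, so every coloring of that set is separable in $G$.

If $G$ is sound, Proposition 12 excludes alternative (b), and alternative (a) gives statement 2. Statement 3 follows from the two alternatives and Proposition 12, since $n^{1/2}/8\ge n^{1/2-\varepsilon}$ for large $n$. □

We can now answer the problem of Subsection 2.2.

**Theorem 14.** *For every $\varepsilon\in(0,1/4)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $n^{-1/4+\varepsilon}\le\gamma\le c$,*
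$$n^{c/\gamma^2}<F(n,\gamma)\le16\,n^{\gamma^{-2}+5}.$$
*Both bounds also hold if only unweighted graphs are allowed.*

*Proof.* The upper bound is Theorem 3. By statement 1 of Theorem 13, there is a set $X$ over which no graph with at most $n^{c/\gamma^2}$ vertices is both $\gamma$-complete and sound. □

Finally, we allow the graph to depend on the colors. Let $\chi$ be a sample that colors all of $X$, and associate with each $A\subseteq\chi$ the incidence vector of the deleted points. Let $P_1(G,\chi)$ be the convex hull of these vectors over all $A\subseteq\chi$ separable in $G$. For $V_N=V\setminus X$, this is the polytope $P_1$ of [2]. Define $P_E(\chi)$ in the same way from Euclidean separability.

**Corollary 15.** *There is an absolute constant $\beta>0$ such that, for every sufficiently large $d$, some set of $d^3$ unit vectors in $\mathbb R^d$ has a coloring $\chi$ with the following property. Every similarity graph $G$ with $P_1(G,\chi)=P_E(\chi)$ has more than $e^{\beta d}$ vertices.*

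*Proof.* Take $\varepsilon=1/12$, $n=d^3$ and $\gamma^2=\varepsilon\log n/(80d)$. For large $d$, we have $n^{-1/6}\le\gamma\le c$. So Theorem 11 applies in dimension $d$, and we fix a set $X$ satisfying its conclusion. Let $k=0$, so that $qn=\gamma^2n^{11/12}\ge n^{7/12}$.

If $\chi$ is a uniformly random coloring of $X$, independent of $Q_q$, then $Q_q\cap\chi$ has the distribution of $Q_{q/2}$. By Proposition 12, we can therefore fix $\chi$ so that $Q_q\cap\chi$ fails to be Euclidean separable with probability at least $1/2$.

Two 0–1 polytopes are equal only if they contain the same 0–1 vectors. Thus, if $P_1(G,\chi)=P_E(\chi)$, the two notions of separability agree on all subsets of $\chi$. Then both alternatives in the last assertion of Theorem 11 fail. It follows that $|V|>n^{c/\gamma^2}=e^{80cd/\varepsilon}$. □

By Theorem 3, a graph with $e^{O(d\log d)}$ vertices does reproduce this polytope.

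## 6 Concluding Remarks

Geodesic convexity can reproduce Euclidean separability on any finite set of unit vectors. In the range of Theorem 14, however, the worst case admits no graph that improves, beyond a constant factor in the exponent, on listing all conflicts among $O(1/\gamma^2)$ points. Edge lengths and unclassified vertices do not change this.

Shortest paths enter the lower bounds only through Proposition 8. The same bounds therefore hold for every convexity generated by a rule that assigns a set of vertices to each pair, including monophonic and $P_3$ convexity. The proofs also show that, in the same range, monotone circuits distinguishing samples with margin $\gamma$ from Euclidean inseparable ones have worst-case size $n^{\Theta(1/\gamma^2)}$.

These statements are asymptotic, and the constant $c$ is small, so they do not conflict with the experiments of [2]. The outlier bounds in Theorem 13 are polynomial in $n$, but we do not prove that a constant fraction of a sample with margin $\gamma$ must be discarded. The results also do not cover the variant with several groups per class mentioned in [2].

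Two quantitative questions remain open. The first is whether Theorem 14 extends to margins close to $n^{-1/2}$. The second concerns fixed dimension: Theorem 3 reproduces Euclidean separability with $n^{O(d)}$ vertices, and we do not know whether the exponent of $n$ must grow with $d$.

## References

[1] N. Alon and R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica*, 7(1):1–22, 1987.

[2] P. H. M. Araújo, M. Campêlo, R. C. Corrêa, and M. Labbé. Integer programming models and polyhedral study for the geodesic classification problem on graphs. Manuscript, July 2022.

[3] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3):253–263, 2008.

[4] C. Bessiere, G. Katsirelos, N. Narodytska, and T. Walsh. Circuit complexity and decompositions of global constraints. In *Proceedings of IJCAI*, 2009.

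[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013. (General reference for the Chernoff and Hoeffding bounds.)

[6] B. Cavalar, T. B. Fabris, P. Mukhopadhyay, S. Srinivasan, and A. Yehudayoff. Negations are powerful even in small depth. arXiv:2512.19515, 2025.

[7] B. Cavalar, M. Göös, A. Riazanov, A. Sofronova, and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

[8] B. Cavalar, M. Kumar, and B. Rossman. Monotone circuit lower bounds from robust sunflowers. In *Proceedings of LATIN*, pages 311–322, 2020.

[9] R. C. Corrêa, M. Blaum, J. Marenco, I. Koch, and M. Mydlarz. An integer programming approach for the 2-class single-group classification problem. *Electronic Notes in Theoretical Computer Science*, 346:321–331, 2019.

[10] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

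[11] J. Håstad, S. Jukna, and P. Pudlák. Top-down lower bounds for depth-three circuits. *Computational Complexity*, 5(2):99–112, 1995.

[12] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1(2):188–197, 1991.

[13] N. Nair. Halfspace separation in geodesic convexity. arXiv:2604.16159, 2026.

[14] M. de Oliveira Oliveira and P. Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory*, 11(4), 2019.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[16] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281(4):798–801, 1985.

[17] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing*, 43(1):256–279, 2014.

[18] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

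[19] F. Seiffarth, T. Horváth, and S. Wrobel. Maximal closed set and half-space separations in finite closure systems. In *Proceedings of ECML PKDD*, 2019.

[20] K. Sheshadri. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611, 2026.

[21] M. Thiessen and T. Gärtner. Active learning of convex halfspaces on graphs. In *Advances in Neural Information Processing Systems 34*, 2021.
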